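\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\law}{\overset{\mathrm{law}}{=}}

\begin{document}
\begin{frontmatter}

\title{Multifractal formalism and linearization effect without cascades:
A threshold at half the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Random Energy Model predicts the empirical scaling exponents and the singularity spectrum of a multifractal from its ensemble moments. We ask how much of this prediction follows from symmetry, with no multiplicative construction. We consider positive multiresolution quantities on $\R^d$ that increase with the analysis window, such as masses or oscillations. They are assumed stationary, exactly scale invariant up to an integral scale, and independent beyond that scale. Inside the range of finite moments, we show:
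i) the prediction holds almost surely at each order whose predicted dimension exceeds $d/2$;
ii) if $d\ge2$ and the field is isotropic, the same quantities sampled along a line obey the prediction up to the critical order $q^*$ of the line, and their exponents are linear for all $q\ge q^*$.
Result i) needs only a two-point bound beyond the integral scale, and it holds with positive probability when the quantities may vanish. In that form the threshold $1/2$ is optimal for $d=1$, as shown by a process built on zeros of Brownian bridges.
\end{abstract}

\begin{keyword}
Multifractal formalism, linearization effect, exact scale invariance, Random Energy Model, one-dimensional cuts.
\end{keyword}
\end{frontmatter}

\section{Introduction}

Multifractal analysis compares two averages of a quantity $T(a,t)$ that measures the size of a signal at scale $a$ near $t\in\R^d$. The ensemble moments $\av{T(a,t)^q}$ scale as $a^{\lambda(q)}$. The structure functions, which are space averages over one sample, scale as $a^{\zeta(q)}$. Their relation is expected to be governed by the entropy
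\begin{equation}\label{eq-s}
s(q)=d+q\lambda'(q)-\lambda(q).
\end{equation}
While $s(q)>0$, one should have $\zeta(q)=\lambda(q)$, and the points of regularity $\lambda'(q)$ should form a set of dimension $s(q)$ \cite{FP}. Beyond the positive zero $q^*$ of $s$, the exponent $\zeta$ should be linear.

Angeletti, M\'ezard, Bertin and Abry \cite{AMBA} interpret this \emph{linearization effect} as the glass transition of the Random Energy Model (REM) \cite{Derrida}. They treat compound Poisson motion, assuming a bound on its correlations. Like Lashermes, Abry and Chainais \cite{LAC}, they expect the conclusion to hold for much wider classes of processes. The proofs known to us, for the exponents \cite{Molchan,OW,BGHM,LS} and for the spectrum \cite{BaM}, use a product of independent multipliers. Allez, Rhodes and Vargas \cite{ARV} start from a symmetry, but it is the star equation, which already contains an independent multiplier field. For processes defined only by exact scale invariance \cite{MFC,Grahovac}, the closest result we know is that of Grahovac and Leonenko \cite{GL}, who bound the support of the spectrum.

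We keep three properties of compound Poisson motion and discard its construction: stationarity, exact scale invariance below the integral scale, and independence beyond it. The second property says nothing about distances larger than the integral scale, and the third says nothing about smaller ones. They meet at a single distance. We show that this contact is enough to force the REM prediction when $s(q)>d/2$, for positive quantities that increase with the window and for $q$ inside the range of finite moments (Theorem~\ref{th-main}). A line meets only the singularities of dimension at least $d-1$. For isotropic fields with $d\ge2$ this gives the whole prediction along lines, including the linearization effect when the critical order lies inside that range (Theorem~\ref{th-cut}).

The mechanism is as follows. If the prediction fails, the moment of order $q$ is carried by rare clusters of dimension at least $s(q)$. These clusters inherit scale invariance, and their diameter is at most the integral scale. A geometric argument shows that such clusters have dimension at most $d/2$.

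Section~\ref{sec-def} defines the fields and Section~\ref{sec-crit} carries out this argument. Section~\ref{sec-ex} shows that $1/2$ cannot be lowered under the general hypotheses of Theorem~\ref{th-main}, which allow $T$ to vanish and replace independence by a two-point bound.

\section{Exactly scale invariant fields}\label{sec-def}

\subsection{Definition of the fields}

Let $B(a,t)\subset\R^d$ be the closed ball of \emph{diameter} $a$ centred at $t$, and let $B_0=B(1,0)$. A \emph{field} is a jointly measurable family of random variables $T(a,t)=T(B(a,t))\in[0,\infty)$, $0<a\le1$, such that
\[
T(B)\le T(B')\quad\text{whenever } B\subset B',
\]
and $T(1/2,0)$ is not almost surely zero. It is \emph{positive} if $T(a,0)>0$ almost surely for each $a$. One may take for $T(B)$ the mass of $B$ under a random measure, or the oscillation on $B$ of a continuous random function. For an increasing process both are the usual increment.

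With the integral scale as unit of length, the hypotheses are:
\begin{itemize}
\item[(H1)] The law of $(T(a,t+x))_{a,t}$ does not depend on $x\in\R^d$.
\item[(H2)] For each $b\in(0,1]$ there is a variable $W_b\ge0$, independent of $T$, such that
$(T(bB))_{B\subset B_0}\law(W_b\,T(B))_{B\subset B_0}$.
\item[(H3)] If $A$ and $A'$ are at distance larger than $1$, then $(T(B))_{B\subset A}$ and $(T(B))_{B\subset A'}$ are independent.
\end{itemize}
They hold for the log-infinitely divisible measures and multifractal random walks of \cite{BM}, which include the compound Poisson motion of \cite{AMBA}. They also hold for the Kolmogorov--Obukhov measure in dimension $d\le3$ \cite{RV}. Note that (H2) concerns one window at a time and does not describe the joint law of two small distant windows.

\subsection{Scaling and multifractal properties}

Let $\mathcal I$ be the interior of $\{q:\av{T(1/2,0)^q}<\infty\}$, with $0^q=\infty$ for $q<0$. If the field is not positive, $\mathcal I\subset(0,\infty)$. For $q\in\mathcal I$, (H2) shows that $a\mapsto\av{W_a^q}$ is multiplicative and monotone. Hence
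\begin{equation}\label{eq-mom}
\av{W_a^q}=a^{\lambda(q)},\qquad \av{T(a,t)^q}=C_q\,a^{\lambda(q)},
\end{equation}
with $\lambda$ smooth and concave. We define $s(q)$ by Eq.~(\ref{eq-s}).

The structure function, the empirical exponent and the pointwise exponent are
\[
S(a,q)=\int_{[0,1]^d}T(a,t)^q\,dt,\quad
\zeta(q)=\lim_{a\to0}\frac{\ln S(a,q)}{\ln a},\quad
h(t)=\liminf_{a\to0}\frac{\ln T(a,t)}{\ln a}.
\]
The spectrum is $D(h)=\dim\{t\in[0,1]^d:h(t)=h\}$, where $\dim$ is the Hausdorff dimension. At an order with $s(q)>0$, the REM prediction reads
\begin{equation}\label{eq-rem}
\zeta(q)=\lambda(q)\qquad\text{and}\qquad D(\lambda'(q))=s(q).
\end{equation}

Let $E_q\subset\R^d$ be the Borel set on which $\ln T(a,t)/\ln a$ converges to $\lambda'(q)$. Standard covering estimates, given in \ref{app-cover}, reduce the problem to the lower bound
\begin{equation}\label{eq-low}
\dim\big(E_q\cap[0,1]^d\big)\ge s(q).
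\end{equation}

\begin{lemma}\label{lem-cover}
Assume (H1) and (H2).

(a) Let $q\in\mathcal I$ with $s(q)>0$. Almost surely, Eq.~(\ref{eq-low}) implies Eq.~(\ref{eq-rem}).

(b) Let the field be positive, and let $s$ have a positive zero $q^*\in\mathcal I$. If Eq.~(\ref{eq-low}) holds almost surely for each $q\in(0,q^*)$, then almost surely
\begin{equation}\label{eq-lin}
\zeta(q)=\begin{cases}\lambda(q),&0<q\le q^*,\\ d+q\lambda'(q^*),&q\ge q^*.\end{cases}
\end{equation}
\end{lemma}

\subsection{Two-point decorrelation}

Most of the argument uses much less than (H3). For $R>0$, we say that condition $(\mathrm C_R)$ holds at order $q$ if, for every compact $K\subset\{|t|>R\}$,
\begin{equation}\label{eq-CR}
\limsup_{a\to0}\ \sup_{t\in K}\ \frac{\av{T(a,0)^q\,T(a,t)^q}}{\av{T(a,0)^q}^2}<\infty .
\end{equation}
Under (H1) and (H3), condition $(\mathrm C_1)$ holds at every order $q\in\mathcal I$.

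\section{Critical dimension for empirical moment estimation}\label{sec-crit}

Throughout this section we assume (H1) and (H2), and we fix $q\in\mathcal I$ with $s(q)>0$.

\subsection{Normalized moments and condensation}

Consider the stationary random measures
\[
\mu_a(dt)=\frac{T(a,t)^q}{\av{T(a,0)^q}}\,dt ,
\]
whose mean is the Lebesgue measure. The variable $V_b=b^{-\lambda(q)}W_b^q$ has mean one. For every $x\in\R^d$ and $b\le1$,
\begin{equation}\label{eq-scal}
\big(T(x+bB),\ \mu_{ba}(x+bA)\big)\law\big(W_b\,T(B),\ b^dV_b\,\mu_a(A)\big),
\end{equation}
jointly in $B\subset B_0$, $a<1$ and $A\subset B(1-a,0)$.

Let $Q_0$ be the half-open cube of diameter $1/2$ centred at $0$. Let $Q_j(t)$ be its dyadic subcube of generation $j$ that contains $t$. For integers $N\ge3$, let $\theta_N$ be the law of $2^{-u}$, with $u$ uniform on $[2,N]$. We say that there is \emph{condensation} if
\begin{equation}\label{eq-cond}
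\liminf_{N\to\infty}\int\av{\min(\mu_a(Q_0),1)}\theta_N(da)=0 .
\end{equation}
The moment of order $q$ is then carried by rare samples.

\begin{proposition}\label{prop-gibbs}
If there is no condensation, Eq.~(\ref{eq-low}) holds with positive probability.
\end{proposition}

\begin{proof}
No martingale is available, so we use the theorem of Koml\'os \cite{Komlos}: a sequence bounded in $L^1$ has a subsequence whose Ces\`aro means converge almost surely to an integrable limit. It provides averages $\vartheta_k=k^{-1}\sum_{i\le k}\theta_{N_i}$, with $N_i\to\infty$, for which $\int\mu_a(Q_0)\vartheta_k(da)$ converges.

The total variation distance between $\vartheta_k$ and its image under $a\mapsto ba$ tends to zero. By Eq.~(\ref{eq-scal}), the limit in probability
\[
\mu(Q)=\lim_k\int\mu_a(Q)\,\vartheta_k(da)
\]
therefore exists for every cube $Q=x+bQ_0$ with $b\le1$. Jointly with Eq.~(\ref{eq-scal}), it satisfies
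\begin{equation}\label{eq-scalmu}
\big(\mu(x+bQ)\big)_{Q\subset Q_0}\law\big(b^dV_b\,\mu(Q)\big)_{Q\subset Q_0}.
\end{equation}
The masses $\mu(Q)$ are additive and their means are proportional to volume. They thus define a measure on $Q_0$ that gives no mass to dyadic faces. By concavity, $\av{\min(\mu(Q_0),1)}$ is at least the left side of Eq.~(\ref{eq-cond}), so it is positive.

Following Kahane and Peyri\`ere \cite{KP}, draw the sample and a point $t$ with probability proportional to $\mu(dt)\,d\Prob$. Let $m_j=\mu(Q_j(t))$. Let $T_j$ be the value of $T$ on the ball of diameter $2^{-j}$ concentric with $Q_j(t)$. These balls are nested, and
\begin{equation}\label{eq-nest}
T(2^{-j-1},t)\le T_j\le T(2^{-j+1},t),\qquad j\ge1.
\end{equation}
We have $T_0>0$, since $T(B_0)=0$ forces $\mu(Q_0)=0$. Summing Eq.~(\ref{eq-scalmu}) over the cubes of generation $j$ gives, with $b=2^{-j}$,
\[
(T_{j+i},m_{j+i})_{i\ge0}\law\big(\widetilde W\,T_i,\ b^{d-\lambda(q)}\widetilde W^q\,m_i\big)_{i\ge0}.
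\]
Here $\widetilde W>0$ is independent of $(T_i,m_i)_i$ and has the law of $W_b$ weighted by $V_b$. By Eq.~(\ref{eq-mom}), $\ln\widetilde W$ has mean $\lambda'(q)\ln b$ and variance $\lambda''(q)\ln b$. Hence, in probability,
\begin{equation}\label{eq-lln}
\frac{\ln T_j}{\ln 2^{-j}}\to\lambda'(q),\qquad\frac{\ln m_j}{\ln 2^{-j}}\to s(q).
\end{equation}
The same identity shows that the nonnegative sequences $\ln(T_j/T_{j+1})$ and $\ln(m_j/m_{j+1})$ are stationary. By Birkhoff's theorem their averages converge almost surely in $[0,\infty]$, so Eq.~(\ref{eq-lln}) holds almost surely.

By Eq.~(\ref{eq-nest}), $\mu$ is carried by $E_q$, and its local dimension along dyadic cubes is $s(q)$. The mass distribution principle gives $\dim(E_q\cap Q_0)\ge s(q)$ almost surely on $\{\mu(Q_0)>0\}$. It remains to translate $Q_0$ into $[0,1]^d$.
\end{proof}

\subsection{Dominant moment contribution: clusters}

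For a measure $m$, write $m_{x,\ell}(A)=m(x+\ell A)$. A \emph{cluster of range $R$} is a random probability measure $\nu$ on $\R^d$ with two properties. First, its support has diameter at most $R$. Second,
\begin{equation}\label{eq-inv}
\ell^{-d}\int_{\R^d}\av{\Phi(\nu_{x,\ell})}dx\quad\text{does not depend on }\ell\in(0,1]
\end{equation}
for every functional $\Phi(m)=m(B_0)\,\phi\big(m|_{B_0}/m(B_0)\big)$ with $\phi\ge0$ Borel. Here $\Phi(m)=0$ if $m(B_0)=0$. The \emph{dimension} of the cluster is the number
\[
\delta=\frac1{|Q_0|\ln2}\int\av{\Phi_0(\nu_{x,1})}dx,\qquad
\Phi_0(m)=\sum_{Q}m(Q)\ln\frac{m(Q_0)}{m(Q)},
\]
where $Q$ runs over the $2^d$ dyadic children of $Q_0$.

\begin{proposition}\label{prop-cluster}
If $(\mathrm C_R)$ holds and there is condensation, there exists a cluster of range $R$ with $\delta\ge s(q)$.
\end{proposition}

The construction resembles that of the tail process of a heavy-tailed time series \cite{BS}.

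\begin{proof}
Let $\av{\cdot}_N$ denote the average over $T$ and an independent scale $a$ of law $\theta_N$. Let $\Prob^0_N$ and $\av{\cdot}^0_N$ refer to the same law weighted by $T(a,0)^q/(C_qa^{\lambda(q)})$. Stationarity gives, for $G\ge0$,
\begin{equation}\label{eq-palm}
\av{\int G(t,\mu_a)\,\mu_a(dt)}_N=\int\av{G\big(t,\mu_a(\cdot-t)\big)}^0_N\,dt .
\end{equation}
We work along a subsequence that realizes Eq.~(\ref{eq-cond}). Under the unweighted law, $\mu_a(K)\to0$ in probability for every compact $K$.

\emph{Construction of $\nu$.} Let $U=B(\varepsilon,0)$ and $M>0$. Since $U\subset B(2\varepsilon,t)$ for $t\in U$, Eq.~(\ref{eq-palm}) gives
\[
|U|\ \Prob^0_N\big(\mu_a(B(2\varepsilon,0))\le M\big)\le\av{\min(\mu_a(U),M)}_N\to0 .
\]
Under $\Prob_N^0$, the mass of every neighbourhood of $0$ thus tends to infinity in probability. By $(\mathrm C_R)$, the mass of a compact subset of $\{|t|>R\}$ stays bounded in probability. Along a further subsequence, $\mu_a/\mu_a(\{|t|\le R+1\})$ therefore converges in law, for the vague topology, to a random probability measure $\nu$ carried by $\{|t|\le R\}$.

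\emph{Limits of homogeneous functionals.} Let $\Phi$ be Borel and homogeneous of degree one, with $0\le\Phi(m)\le C\,m(K)$ for some closed ball $K$. Suppose that $\Phi$ is vaguely continuous at every measure that gives no mass to a certain fixed Lebesgue-null set. We claim that
\begin{equation}\label{eq-lim}
\av{\Phi(\mu_a)}_N\to\int\av{\Phi(\nu_{x,1})}dx .
\end{equation}
Let $K'$ be $K$ with its radius increased by $2R+1$. By Eq.~(\ref{eq-palm}),
\[
\av{\Phi(\mu_a)}_N=\int_{K'}\av{\frac{\Phi(\mu_a(\cdot-t))}{\mu_a(K'-t)}}_N^0dt,
\]
and the ratio is at most $C$. Take $t$ in the interior of $K'$. If $K-t$ misses $\{|x|\le R\}$, the numerator is bounded in probability and the denominator diverges. The limit is then $0=\Phi(\nu_{-t,1})$. Otherwise $K'-t$ contains $\{|x|\le R+1\}$. For almost every such $t$, the measure $\nu_{-t,1}$ almost surely gives no mass to the null set, and the ratio converges in law to $\Phi(\nu_{-t,1})$. Dominated convergence proves Eq.~(\ref{eq-lim}).

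\emph{Range.} Let $f,g\ge0$ be continuous, with compact supports at distance larger than $R$. Take $\Phi(m)=\sqrt{m(f)\,m(g)}$. Then $\Phi(\mu_a)\to0$ in probability. By $(\mathrm C_R)$ it is bounded in $L^2$ for $a$ below some $a_0$, and the scales $a>a_0$ contribute $O(1/N)$ to its mean. The limit in Eq.~(\ref{eq-lim}) is therefore zero. By continuity in $x$, almost surely $\nu_{x,1}(f)\,\nu_{x,1}(g)=0$ for all $x$. A countable family of pairs $(f,g)$ shows that the support of $\nu$ has diameter at most $R$.

\emph{Invariance.} Take $\Phi$ as in Eq.~(\ref{eq-inv}), with $\phi$ continuous. For $\ell<1$ and $a\le1-\ell$, Eq.~(\ref{eq-scal}) gives
\[
\av{\Phi\big((\mu_{ba})_{0,b\ell}\big)}=b^d\av{\Phi\big((\mu_a)_{0,\ell}\big)}.
\]
Both sides are bounded in $a$, so replacing $ba$ by $a$ changes the $\theta_N$-average by $O(1/N)$. Eq.~(\ref{eq-lim}) yields Eq.~(\ref{eq-inv}) for $\ell<1$, and dominated convergence extends it to $\ell=1$. This is an equality between finite measures on the compact space of probability measures on $B_0$. It therefore extends to all Borel $\phi\ge0$.

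\emph{Dimension.} Put $F(a)=|Q_0|^{-1}\av{\mu_a(Q_0)\ln\mu_a(Q_0)}$. This function is bounded below. By Jensen's inequality it is locally bounded, because $pq\in\mathcal I$ for some $p>1$. For $a\le1/4$ and a child $Q$ of $Q_0$, we have $\mu_a(Q)\law2^{-d}V_{1/2}\,\mu_{2a}(Q_0)$. Eq.~(\ref{eq-mom}) gives $\av{V_{1/2}\ln(2^{-d}V_{1/2})}=-s(q)\ln2$. Hence
\[
|Q_0|^{-1}\av{\Phi_0(\mu_a)}=s(q)\ln2+F(a)-F(2a).
\]
The $\theta_N$-average of $F(a)-F(2a)$ is
\[
\frac1{N-2}\Big(\int_{N-1}^NF(2^{-u})\,du-\int_1^2F(2^{-u})\,du\Big)\ge-\frac CN .
\]
Eq.~(\ref{eq-lim}) applied to $\Phi_0$ gives $\delta\ge s(q)$.
\end{proof}

\subsection{Dimension of a cluster}

Define the critical dimension
\begin{equation}\label{eq-Delta}
\Delta(R)=\begin{cases}0,&R<1,\\ d/2,&R=1,\\
d\cos\dfrac{\pi}{\lceil4\sqrt d\,R\rceil+2},&R>1.\end{cases}
\end{equation}

To treat $R\le1$ we count the balls that the support nearly spans. For $x\ne y$, let $B_{xy}$ be the open ball with diameter $[x,y]$. For small $w>0$, its \emph{cap at $x$} is
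\[
\{z\in B_{xy}:(x-z)\cdot(x-y)<w^2|x-y|^2\},
\]
and its cap at $y$ is defined symmetrically. Put
\[
J(w)=\iint_{|x-y|<1}\nu(B_{xy})\,\mathbf 1\{\text{both caps have positive $\nu$-mass}\}\,dx\,dy .
\]
The following deterministic bound is proved in \ref{app-caps}.

\begin{lemma}\label{lem-caps}
Let $\nu$ be a probability measure whose support is compact and has Hausdorff dimension larger than $\alpha>0$. There is $c>0$ such that $J(w)\ge c\,w^{2(d+1)(1-\alpha/d)}$ for all small $w$.
\end{lemma}

\begin{proposition}\label{prop-dim}
Every cluster of range $R$ has $\delta\le\Delta(R)$.
\end{proposition}

\begin{proof}
Let $\Sigma$ be the support of $\nu$. We first show that $\dim\Sigma\ge\delta$ with positive probability, by the argument used for Furstenberg's CP-processes \cite{Furstenberg}. Draw $(\nu,x,t)$, with $t\in Q_0$, from the probability $|Q_0|^{-1}\nu_{x,1}(dt)\,dx\,d\Prob$. By Eq.~(\ref{eq-inv}) with $\ell=2^{-j}$, the sequence
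\[
\ln\big[\nu_{x,1}(Q_j(t))/\nu_{x,1}(Q_{j+1}(t))\big],\qquad j\ge0,
\]
is stationary, with mean $\delta\ln2$. Its Birkhoff limit is at least $\delta\ln 2$ with positive probability. The mass distribution principle gives the claim.

\emph{Case $R\le1$.} Write $x,y=c\pm\ell e/2$ with $|e|=1$, so that $dx\,dy=\ell^{d-1}d\ell\,de\,dc$. By Eq.~(\ref{eq-inv}), the mean of the integral over $c$ in $J(w)$ is $\ell^d$ times its value at $\ell=1$.

Fix $e$ and take $\ell=1$. Suppose that both caps are charged for two centres $c$ and $c'$. Take $p\in\Sigma$ in the cap at $c+e/2$, and $p'\in\Sigma$ in the cap at $c'-e/2$. Since $\Sigma$ has diameter at most $1$,
\[
1\ge(p-p')\cdot e\ge(c-c')\cdot e+1-2w^2 .
\]
Exchanging $c$ and $c'$ gives $|(c-c')\cdot e|\le2w^2$. Then $(p-p')\cdot e\ge1-4w^2$, so the component of $p-p'$ orthogonal to $e$ is at most $\sqrt8\,w$. Each cap lies within $w$ of its axis, so the orthogonal component of $c-c'$ is at most $5w$. The admissible centres thus fill a volume $O(w^{d+1})$, and
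\begin{equation}\label{eq-J}
\av{J(w)}\le C\,w^{d+1}.
\end{equation}
By Fatou's lemma, $\liminf_{w\to0}w^{-d-1}J(w)<\infty$ almost surely. Lemma~\ref{lem-caps} then forces $\dim\Sigma\le d/2$. If $R<1$, no centre is admissible once $1-2w^2>R$. Then $J(w)=0$ almost surely, and Lemma~\ref{lem-caps} forces $\dim\Sigma=0$.

\emph{Case $R>1$.} Let $Q_i^-$ and $Q_i^+=Q_i^-+re_i$ be the halves of $Q_0$ in the $i$th coordinate direction, where $r=1/(4\sqrt d)$. The entropy of $(p,1-p)$ is at most $2\ln2\,\sqrt{p(1-p)}$ \cite{Lin}. By subadditivity of entropy,
\[
\Phi_0(m)\le2\ln2\,\sum_{i=1}^d\sqrt{m(Q_i^-)\,m(Q_i^+)} .
\]
The function $f(x)=\nu(x+Q_i^-)$ has integral $|Q_0|/2$ and vanishes outside a slab of width $R+r$. For almost every $x$, the nonzero terms $f_j=f(x+jre_i)$ lie among $k=\lceil R/r\rceil+1$ consecutive indices. The largest eigenvalue of a path with $k$ vertices is $2\cos(\pi/(k+1))$, so
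\[
\sum_j\sqrt{f_jf_{j+1}}\le\cos\frac\pi{k+1}\,\sum_jf_j .
\]
Integrating over $x$ in a slab of width $r$ and summing over $i$ gives the bound.
\end{proof}

\subsection{Critical dimension}

The three propositions combine into the main result.

\begin{theorem}\label{th-main}
Let a field on $\R^d$ satisfy (H1) and (H2). Let $q\in\mathcal I$, and suppose that $(\mathrm C_R)$ holds at order $q$ and that $s(q)>\Delta(R)$. Then Eqs.~(\ref{eq-rem}) and (\ref{eq-low}) hold with positive probability. If the field is positive, they hold almost surely, and $\ln\big(S(a,q)/\av{T(a,0)^q}\big)$ is bounded in probability as $a\to0$.

In particular, a positive field satisfying (H1)--(H3) obeys the REM prediction almost surely at each $q\in\mathcal I$ with $s(q)>d/2$.
\end{theorem}

\begin{proof}
Propositions~\ref{prop-cluster} and \ref{prop-dim} exclude condensation. Proposition~\ref{prop-gibbs} and Lemma~\ref{lem-cover} give the first assertion.

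Let the field be positive, so that $W_b>0$, and let $\mu$ be as in Proposition~\ref{prop-gibbs}. By Eq.~(\ref{eq-scalmu}), the events $\{\mu(Q)=0\}$ have the same probability for all cubes $Q=x+bQ_0$. Up to null sets they decrease as $Q$ grows. They therefore agree for nested cubes, and by chaining they all agree with a single event $A$.

Suppose that $\Prob(A)>0$. Since $A$ can be read on any cube, the field conditioned on $A$ satisfies (H1), and by Eq.~(\ref{eq-scalmu}) it satisfies (H2) with the same $W_b$. Its moments differ from Eq.~(\ref{eq-mom}) only by the constant $C_q$, so it also satisfies $(\mathrm C_R)$. It thus has no condensation. The concavity argument of Proposition~\ref{prop-gibbs} now gives $\av{\min(\mu(Q_0),1)\mid A}>0$, which contradicts the definition of $A$. Hence $\mu(Q_0)>0$ almost surely, and Eqs.~(\ref{eq-rem}) and (\ref{eq-low}) hold almost surely.

Finally, write $a=2^{-j}a'$ with $a'\in(1/4,1/2]$. By monotonicity, $Y=\inf_{a'}\mu_{a'}(Q_0)>0$. Splitting $Q_0$ into cubes of generation $j$ and using Eqs.~(\ref{eq-scal}) and (\ref{eq-scalmu}), we get
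\[
\av{\big(\mu(Q_0)-M\mu_a(Q_0)\big)_+}\le\av{\big(\mu(Q_0)-MY\big)_+}.
\]
The right side does not depend on $a$ and tends to $0$ as $M\to\infty$. So $1/\mu_a(Q_0)$ is bounded in probability. This bounds $S(a,q)/\av{T(a,0)^q}$ from below, and Markov's inequality bounds it from above.
\end{proof}

\subsection{Linearization effect on one-dimensional cuts}

Spatial fields are often recorded along a line. For a unit vector $e$, the \emph{cut} of $T$ is $(a,x)\mapsto T(a,xe)$, $x\in\R$. Its windows are still $d$-dimensional balls, centred on the line. The cut is a field on $\R$ satisfying (H1) and (H2) with the same $\lambda$, and its entropy is
\[
s_1(q)=1+q\lambda'(q)-\lambda(q)=s(q)-(d-1).
\]

\begin{theorem}\label{th-cut}
Let $d\ge2$, and let $T$ be a positive field satisfying (H1)--(H3) whose law is invariant under rotations. Fix a direction $e$. For each $q\in\mathcal I$ with $s_1(q)>0$, the cut satisfies almost surely
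\[
\zeta(q)=\lambda(q),\qquad D(\lambda'(q))=s_1(q).
\]
If $s_1$ has a positive zero $q^*\in\mathcal I$, then almost surely the exponents of the cut are
\[
\zeta(q)=\lambda(q)\quad(0<q\le q^*),\qquad \zeta(q)=1+q\lambda'(q^*)\quad(q\ge q^*).
\]
\end{theorem}

\begin{proof}
If $s_1(q)>0$, then $s(q)>d-1\ge d/2$. By Theorem~\ref{th-main}, $\dim E_q\ge s(q)$ almost surely. We use the slicing theorem of Marstrand and Mattila \cite[Chapters 8 and 10]{Mattila}: if a Borel set has dimension larger than $d-1+\beta$, with $\beta>0$, then a set of lines of positive measure meet it in dimension larger than $\beta$.

Fix $\beta\in(0,s_1(q))$. For a segment $I$ of length at most $1/2$, let $A_I$ be the event $\{\dim(E_q\cap I)>\beta\}$. By monotonicity it depends on countably many values of $T$. By Frostman's lemma it is the projection of a Borel condition, so it is measurable after completion, jointly in $I$ and the sample. Fubini's theorem, (H1) and isotropy show that $\Prob(A_I)>0$ for some segment of the line $\R e$.

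Multiplying $T$ by a positive constant does not change $E_q$. By (H1) and (H2), all the events $A_I$ with $I\subset\R e$ thus have the same probability. They increase with $I$, so they coincide almost surely. Two distant ones are independent by (H3), so their probability is one.

Letting $\beta\uparrow s_1(q)$ proves Eq.~(\ref{eq-low}) for the cut. Lemma~\ref{lem-cover} in dimension one concludes the proof.
\end{proof}

\subsection{Comments on the critical dimension}

\indent i) When $W_b$ is lognormal, $s(q)=d\,(1-(q/q^*)^2)$. Under (H3), Theorem~\ref{th-main} then covers the orders of $\mathcal I$ with $|q|<q^*/\sqrt2$.

\indent ii) Any finite range of dependence gives some information, since $\Delta(R)<d$. For a positive field with a finite moment of positive order, $s(q)\to d$ as $q\downarrow0$. The prediction then holds at all small positive orders.

\indent iii) For a positive field with $q^*\in\mathcal I$, condition $(\mathrm C_R)$ with $R<1$ at all orders in $(0,q^*)$ gives Eq.~(\ref{eq-lin}) in any dimension. This is a precise substitute for the correlation bound assumed in Appendix~B of \cite{AMBA}.

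\indent iv) In the frozen phase of the REM, the Gibbs weight sits on a few configurations, which corresponds to clusters of dimension zero. Propositions~\ref{prop-gibbs} and \ref{prop-cluster} show that, under $(\mathrm C_R)$, an earlier transition requires clusters of positive dimension. The count of $a^{-d}$ independent windows, postulated in \cite{AMBA} for $d=1$, amounts to assuming that there are none.

\section{A process that attains the threshold}\label{sec-ex}

We now take $d=1$. The process below varies only on well separated copies of the zero set of a Brownian bridge. All points of one copy share the same multipliers, so the fluctuations that curve $\lambda(q)$ are absent from any single sample.

\begin{theorem}\label{th-ex}
There is a continuous process with stationary increments whose oscillations form a field satisfying (H1) and (H2), independent beyond distance $5$, with $(0,4]\subset\mathcal I$ and
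\begin{equation}\label{eq-lex}
\lambda(q)=\frac12+\frac q8-\frac{\mathrm e^{q/2}-1}{16}.
\end{equation}
Condition $(\mathrm C_1)$ holds at every order $q\in(0,4]$, and on this interval $s(q)$ takes every value in $(0,1/2)$. Yet almost surely, for all $q\in(0,4]$, no point has $h(t)=\lambda'(q)$, and
\[
\liminf_{a\to0}\frac{\ln S(a,q)}{\ln a}\ge\frac12+\frac{3q}{32}>\lambda(q).
\]
\end{theorem}

We need the following invariance, proved in \ref{app-bridge}.

\begin{lemma}\label{lem-bridge}
Let $Z$ be the zero set of a Brownian bridge on $[0,1]$, and let $\ell\le1$. Under $dx\,d\Prob$, the event that $Z$ meets $[x,x+\ell]$ has measure $2\sqrt\ell$. Given this event, the law of $\ell^{-1}(Z-x)\cap[0,1]$ does not depend on $\ell$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th-ex}]
\emph{Construction.} Let $\Pi$ be a Poisson counting process of rate $1/4$, independent of $Z$, and set
\[
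\gamma(u)=\int_0^u\mathrm e^{\Pi(\ln(1/v))}\,dv,\qquad 0\le u\le1 .
\]
This function is increasing and concave. By the law of large numbers, $\gamma(u)=u^{3/4+o(1)}$ almost surely. With $\Pi'$ an independent copy of $\Pi$,
\begin{equation}\label{eq-gam}
(\gamma(bu))_{u\le1}\law b\,\mathrm e^{\Pi'(\ln(1/b))}\,(\gamma(u))_{u\le1}.
\end{equation}
For $p=2.1$ we have $(\mathrm e^p-1)/(4p)<0.9$, so Minkowski's inequality gives $\|\gamma(u)\|_p\le Cu^{0.1}$.

Let $\mathrm{Cap}$ be the capacity for the kernel $|x|^{-1/4}$, normalized by $\mathrm{Cap}[0,1]=1$. It is translation invariant and homogeneous of degree $1/4$. It vanishes on points, and $\mathrm{Cap}\,Z>0$ because $\dim Z=1/2$. It is also strongly subadditive on compact sets \cite[Chapter II]{Landkof}:
\[
\mathrm{Cap}(A\cup A')+\mathrm{Cap}(A\cap A')\le\mathrm{Cap}\,A+\mathrm{Cap}\,A' .
\]
For $t\le t'$, put $\Gamma(t,t')=\Gamma(t',t)=\gamma(\mathrm{Cap}(Z\cap[t,t']))$. As in P\'olya's criterion, concavity makes $\Gamma$ a variogram. Indeed, let $t_0<\dots<t_k$ and $\Gamma_{i,j}=\Gamma(t_i,t_j)$, and consider the matrix
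\[
\Gamma_{i-1,j}+\Gamma_{i,j-1}-\Gamma_{i-1,j-1}-\Gamma_{i,j},\qquad1\le i,j\le k .
\]
Its off-diagonal entries are nonpositive, since an increasing concave function preserves strong subadditivity. Its row sums $\Gamma_{i-1,k}-\Gamma_{i,k}+\Gamma_{0,i}-\Gamma_{0,i-1}$ are nonnegative. It is thus diagonally dominant, hence positive semidefinite.

Given $(Z,\gamma)$, there is therefore a centred Gaussian process $G$ with $G(0)=0$ whose increments have variance $\Gamma$. Since $\Gamma(t,t')\le\gamma(|t-t'|^{1/4})$ for $|t-t'|\le1$, Kolmogorov's criterion makes $G$ H\"older continuous of every order below $3/32$. It is constant on each interval that misses $Z$. Dyadic chaining bounds the $L^{2p}$ norm of its oscillation by
\[
C\sum_{j\ge0}\sqrt{j+1}\,\|\gamma(2^{-j/4})\|_p^{1/2}<\infty .
\]

From a Poisson process of unit rate on $\R$, keep the points $c$ that have no other point within distance $2$. They have intensity $\mathrm e^{-4}$. Attach to them independent copies $(Z_c,\gamma_c,G_c)$ of $(Z,\gamma,G)$, and set
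\[
X(t)=\sum_c\big(G_c(t-c)-G_c(-c)\big).
\]
The sum is locally finite. Let $T(B)$ be the oscillation of $X$ on $B$.

\emph{The hypotheses.} Stationarity, independence beyond distance $5$ and the inclusion $(0,4]\subset\mathcal I$ follow from the construction. The sets $c+Z_c$ are more than $1$ apart, so a window of length $\ell\le1$ meets at most one of them. By Lemma~\ref{lem-bridge} it meets one with probability $2\mathrm e^{-4}\sqrt\ell$, and the rescaled trace then has a fixed law. Eq.~(\ref{eq-gam}) with $b=\ell^{1/4}$ gives (H2), with
\[
W_\ell=\xi\ \ell^{1/8}\exp\Big(\tfrac12\Pi'\big(\tfrac14\ln(1/\ell)\big)\Big),
\]
where $\xi$ is an independent Bernoulli variable of mean $\sqrt\ell$. This yields Eq.~(\ref{eq-lex}), from which $s(0^+)=1/2$ and $s(4)=(7-\mathrm e^2)/16<0$.

Two windows at distance larger than $1$ cannot meet the same set $c+Z_c$. Pairs of distinct points $c$ have density at most $1$. For $|t|>1+a$, the ratio in Eq.~(\ref{eq-CR}) is thus at most $\mathrm e^8$.

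\emph{Failure of the prediction.} Almost surely, $T(a,t)\le a^{3/32+o(1)}$ locally uniformly in $t$. So $h(t)\ge3/32$ everywhere, while $\lambda'(q)<3/32$ for $q>0$. The set $\{t\in[0,1]:T(a,t)>0\}$ has mean length $O(\sqrt a)$. By the Borel--Cantelli lemma and monotonicity, its length is almost surely at most $a^{1/2+o(1)}$. Hence $S(a,q)\le a^{1/2+3q/32+o(1)}$.
\end{proof}

\section{Discussion and conclusion}

For positive fields and inside the range of finite moments, the part of the multifractal spectrum above $d/2$ follows from stationarity, exact scale invariance and independence beyond the integral scale. For isotropic fields in dimension two or more, so does the linearization effect along a line. Observing the predicted exponents on such a cut therefore does not distinguish a multiplicative cascade from other fields with these properties.

Theorem~\ref{th-ex} shows that $\Delta(1)=1/2$ is optimal in Theorem~\ref{th-main} for $d=1$. The example is not positive, and it satisfies $(\mathrm C_1)$ in place of (H3). We do not know whether positivity or exact independence lowers the threshold, nor whether $d/2$ is optimal for $d\ge2$. The proofs also use the monotonicity of $T$, so for signed processes they concern oscillations and not plain increments.

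\appendix

\section{Covering estimates}\label{app-cover}

We prove Lemma~\ref{lem-cover}. For $q\in\mathcal I$, Markov's inequality, the Borel--Cantelli lemma along $a=2^{-j}$ and monotonicity give almost surely
\begin{equation}\label{eq-up}
S(a,q)\le a^{\lambda(q)+o(1)} .
\end{equation}
If $|t'-t|\le a/4$, then $T(a/2,t')\le T(a,t)\le T(2a,t')$. Let $n(A,a)$ be the least number of balls of diameter $a$ that cover $A\subset[0,1]^d$. For every real $q$,
\begin{equation}\label{eq-cov}
S(a',q)\ge c\,a^d\,n(A,a)\inf_{t\in A}T(a,t)^q,
\end{equation}
with $a'=2a$ if $q\ge0$ and $a'=a/2$ otherwise.

(a) A point with $h(t)=\lambda'(q)$ lies in infinitely many of the sets
\[
A_j=\{t\in[0,1]^d:T(2^{-j},t)^q\ge2^{-j(q\lambda'(q)+\varepsilon)}\}.
\]
By Eqs.~(\ref{eq-up}) and (\ref{eq-cov}), $n(A_j,2^{-j})\le2^{j(s(q)+\varepsilon+o(1))}$. Hence $D(\lambda'(q))\le s(q)$, and Eq.~(\ref{eq-low}) gives equality.

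Under Eq.~(\ref{eq-low}), there is also a set $A\subset[0,1]^d$ of dimension larger than $s(q)-\varepsilon$ on which $T(a,t)^q\ge a^{q\lambda'(q)+\varepsilon}$ for all $a$ below some $a_0$. For small $a$ we have $n(A,a)\ge a^{-s(q)+\varepsilon}$. Eq.~(\ref{eq-cov}) gives $S(a',q)\ge c\,a^{\lambda(q)+2\varepsilon}$, so $\zeta(q)=\lambda(q)$.

(b) Put $h^*=\lambda'(q^*)$, so that $\lambda(q^*)=d+q^*h^*$. Eqs.~(\ref{eq-up}) and (\ref{eq-cov}) at order $q^*$, with $A$ a single point, give $\sup_{[0,1]^d}T(a,\cdot)\le a^{h^*+o(1)}$. For $q\ge q^*$,
\[
S(a,q)\le S(a,q^*)\sup T(a,\cdot)^{q-q^*}\le a^{d+qh^*+o(1)} .
\]
For $0<p<q^*$, the set $E_p$ meets $[0,1]^d$, so Eq.~(\ref{eq-cov}) gives $S(a,q)\ge a^{d+q\lambda'(p)+o(1)}$. Let $p\uparrow q^*$ along a sequence. Below $q^*$, part (a) applies to all rational orders at once, and the convexity of $\ln S(a,\cdot)$ gives the other orders. \qed

\section{Counting caps}\label{app-caps}

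We prove Lemma~\ref{lem-caps}. Constants may depend on $\nu$ and $\alpha$, but not on $w$.

\emph{A reference measure.} By Frostman's lemma \cite[Chapter 8]{Mattila}, the support of $\nu$ carries a measure $\sigma\ne0$ with $\sigma(A)\le(\operatorname{diam}A)^\alpha$. Restrict $\sigma$ to a ball of diameter $1/2$ of positive mass. Then restrict it to an affine subspace $L$ of positive mass and of least possible dimension $k$, so that $1\le k\le d$. Let $\Sigma'$ be the support of the restricted measure. Proper affine subspaces of $L$ have no mass. By compactness, the mass of their $\varepsilon$-neighbourhoods tends to zero uniformly as $\varepsilon\to0$.

The set $\Sigma'$ is compact and infinite. It thus contains distinct points $x_i\to x_0$ whose directions from $x_0$ converge. For $i$ large and $j$ much larger, $x_j\in B_{x_0x_i}$. Put $y_0=x_i$. There are then $r,c_0,\ell_0>0$ such that
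\begin{equation}\label{eq-bulk}
\nu(B_{xy})\ge c_0\ \text{ and }\ \ell_0\le|x-y|<1\qquad\text{if }|x-x_0|,\,|y-y_0|\le2r .
\end{equation}
Let $\eta=\ell_0/10$ and tile $\R^d$ by cubes of diameter $\eta w$. In each cube $P$ with $\sigma(P)>0$, choose $z_P\in P\cap\Sigma'$. We consider the pairs $(P,P')$ of such cubes that meet the $r$-neighbourhoods of $x_0$ and $y_0$ respectively. They satisfy $\sum\sigma(P)\sigma(P')\ge c_1>0$.

\emph{Good directions.} For a unit vector $e$ parallel to $L$, let $n_P(e)\ge1$ be the largest size of a $w^2$-separated subset of $\{z\cdot e:z\in P\cap\Sigma'\}$. Suppose that each of $e_1,\dots,e_k$ is at distance at least $\varepsilon$ from the span of the preceding ones. Then $P\cap\Sigma'$ is covered by $\prod_in_P(e_i)$ sets of diameter $C_\varepsilon w^2$. Using $k\le d$ and $\sigma(P)\le w^\alpha$, we get
\begin{equation}\label{eq-good}
\max_in_P(e_i)\ge c_\varepsilon\big(\sigma(P)\,w^{-2\alpha}\big)^{1/d}\ge c_\varepsilon\,\sigma(P)\,w^{-\alpha(1+1/d)} .
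\end{equation}
Call $e$ \emph{bad} for $P$ if $n_P(e)$ is smaller than the last expression. Selecting bad vectors one at a time shows that they all lie within $\varepsilon$ of a subspace of dimension less than $k$, parallel to $L$.

To a pair $(P,P')$ attach the direction $e=(z_P-z_{P'})/|z_P-z_{P'}|$. For fixed $P$ and small $w$, the cubes $P'$ that make $e$ bad for $P$ lie within $2\varepsilon$ of a proper affine subspace of $L$. The same holds with $P$ and $P'$ exchanged. Fix $\varepsilon$ small enough. The pairs for which $e$ is bad for neither cube then satisfy $\sum\sigma(P)\sigma(P')\ge c_1/2$.

\emph{Volume.} Take such a pair. Let $z\in P\cap\Sigma'$ and $z'\in P'\cap\Sigma'$ run over points that realize $n_P(e)$ and $n_{P'}(e)$. Consider the pairs
\[
x=z+ve+u,\qquad y=z'-v'e+u',
\]
with $v,v'\in[\ell_0w^2/4,\ell_0w^2/2]$, with $u,u'\perp e$ and with $|u|,|u'|\le\eta w$. They form a region of volume $c\,w^{2(d+1)}$, on which Eq.~(\ref{eq-bulk}) holds for small $w$.

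The direction $e'$ of $x-y$ satisfies $|e'-e|\le8\eta w/\ell_0$. Hence $|u\cdot e'|\le0.08\,\ell_0w^2$, and for small $w$,
\[
0.16\,\ell_0w^2\le(x-z)\cdot e'\le0.6\,\ell_0w^2,\qquad|x-z|^2\le0.02\,\ell_0^2w^2 .
\]
It follows that $|x-z|^2<(x-z)\cdot(x-y)<w^2|x-y|^2$. This says that $z$ lies in the cap at $x$. The cap is open, so it has positive $\nu$-mass. The same holds for $z'$ and the cap at $y$.

For a given pair of cubes, the regions are disjoint because the projections on $e$ are $w^2$-separated. Each $(x,y)$ arises from a bounded number of pairs of cubes. By Eq.~(\ref{eq-good}),
\[
J(w)\ge c\,w^{2(d+1)}\sum n_P(e)\,n_{P'}(e)\ge c'\,w^{2(d+1)-2\alpha(1+1/d)} ,
\]
which is the stated bound. \qed

\section{Windows on the Brownian bridge}\label{app-bridge}

We prove Lemma~\ref{lem-bridge}. For Brownian motion started at $0$, the density at $u$ of the first zero after time $u-y$ is
\[
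k(y,u)=\frac{\sqrt{u-y}}{\pi u\sqrt y},\qquad0<y<u .
\]
Let $u$ and $v$ be the first and last zeros of the bridge in $[x,x+\ell]$. Put $y=u-x$, $z=x+\ell-v$ and $b=1-(v-u)$.

If the window lies inside $(0,1)$, the Markov property and time reversal show that $(u,v)$ has density $k(y,u)\,(v-u)^{-1/2}\,k(z,1-v)$. If the window contains $0$, then $u=0$ and $v$ has density $(v-u)^{-1/2}k(z,b)$. The case where it contains $1$ is symmetric. Since $\ell\le1$, these cases cover almost every $x$ for which the window meets $[0,1]$. In each case, given $(u,v)$, the path on $[u,v]$ is a Brownian bridge.

Under $dx\,d\Prob$, the density of $(y,z)$ is therefore
\[
\frac1{\sqrt{\ell-y-z}}\Big[k(z,b)+k(y,b)+\int_y^{b-z}k(y,u)\,k(z,b-u)\,du\Big].
\]
We use $1/(u(b-u))=b^{-1}\big(1/u+1/(b-u)\big)$ and
\[
\int_A^B\frac{\sqrt{(u-A)(B-u)}}{u}\,du=\frac\pi2\big(\sqrt B-\sqrt A\big)^2 .
\]
The integral in the bracket is then
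\[
\frac{(\sqrt{b-z}-\sqrt y)^2+(\sqrt{b-y}-\sqrt z)^2}{2\pi b\sqrt{yz}}
=\frac1{\pi\sqrt{yz}}-k(z,b)-k(y,b).
\]
The density of $(y,z)$ is thus $1/\big(\pi\sqrt{yz(\ell-y-z)}\big)$ on $\{y,z>0,\ y+z<\ell\}$. Its mass is $2\sqrt\ell$, and the normalized law of $(y,z)/\ell$ does not depend on $\ell$. Brownian scaling on $[u,v]$ completes the proof. \qed

\end{document}
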